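# Sharp Marginal Regret Bounds for Context-Adaptive Stream Mining with Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $M$ cooperating learners that classify i.i.d. data streams. Each has at most $F$ classifiers and observes a $D$-dimensional context. The only regularity assumption is that the accuracy of a classifier given any single context coordinate is $\alpha$-Hölder with constant $L$. We measure loss by the marginal regret, which is the shortfall in best single-coordinate accuracy net of cost. We give an algorithm that knows none of $\alpha$, $L$ and the horizon $T$. Its marginal regret is at most a universal constant times $L^{1/(3\alpha+1)}((M+F)D)^{\alpha/(3\alpha+1)}T^{(2\alpha+1)/(3\alpha+1)}$, plus a term independent of $T$. Compared with the bound of Tekin, Canzian and van der Schaar, this has a smaller exponent, no logarithm and a smaller dependence on $M$ and $F$. For $\alpha\le1$, $L\ge1$, $D\ge2$ and at least two actions, we prove a matching lower bound for learners that choose actions from their own bandit observations. The exponent of $T$ remains optimal if all observations are shared. We also show that regret measured by joint accuracies, as in the earlier paper's displayed definition, has no sublinear rate under the same regularity assumption when $\alpha\le1$.**

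***Index Terms*—Stream mining, contextual bandits, cooperative learning, adaptation to smoothness, minimax regret.**

## I. Introduction

Systems that monitor networks, video or patients must label data as it arrives, and they often have several classifiers of unknown accuracy to choose from. Side information, called context, indicates which classifier to trust. When there are many types of context, learning accuracy as a function of the whole context vector is too slow.

Tekin, Canzian and van der Schaar [1] proposed to learn accuracy as a function of each type separately, and to compete with the *marginally best* action. In their model a learner may use one of its own classifiers or forward the data to another learner. Their algorithm, ACAP, needs the Hölder exponent $\alpha$ of the marginal accuracies. Their main theorem states the regret bound

$$O\big(MF\,T^{f_1(\alpha)}\log T\big),\qquad f_1(\alpha)=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}}.\tag{1}$$

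The meaning of regret in (1) needs care. The definition displayed in [1] uses accuracies given the whole context vector, whereas the lemmas of [1] judge actions by their marginal accuracies. We call the resulting notions *joint* and *marginal* regret. Proposition 1 shows that (1) fails for joint regret when $\alpha\le 1$, and that no algorithm can replace it by another sublinear rate. Our improvement therefore concerns marginal regret.

Put $K=M+F-1$, $\gamma=\alpha/(3\alpha+1)$ and

$$\Phi_K(T)=L^{1/(3\alpha+1)}(KD)^{\gamma}\,T^{1-\gamma}.$$

Theorem 1 gives one algorithm whose marginal regret is at most $C\Phi_K(T)+C_0$ for all $\alpha,L>0$ simultaneously. Here $C$ is universal, and $C_0$ depends on $(\alpha,L,M,F,D)$ but not on $T$ or the data distribution. The learners exchange only data, contexts, predictions and labels.

Theorem 2 gives a matching lower bound for $\alpha\le1$, $L\ge1$, $D\ge2$ and $K\ge2$, when a learner chooses its actions from its own observations. In this range, not knowing the smoothness costs at most a constant factor for large $T$.

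Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and its regret bound. Section V gives the lower bounds, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

The closest work is [1], whose model and benchmark we use. A related scheme was applied to medical expert selection in [3]. When the joint accuracies are Hölder, the cooperative algorithm of [2] has regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$. Our exponent is the $D=1$ case of that expression, and it is the usual outcome of separating exploration from exploitation. For a single learner with a one-dimensional context this separation is wasteful, since the optimal exponent is $(\alpha+1)/(2\alpha+1)$ [8]. We show that for marginal regret a second coordinate makes the larger exponent unavoidable.

Later work avoids the curse of dimensionality by assuming structure in the joint reward. With Lipschitz rewards and one relevant type per action, RELEAF [4] has regret $\tilde O(T^{2(\sqrt2-1)})$ and CMAB-RL [5] has regret $\tilde O(T^{3/4})$. Sparse and additive models are treated in [6], [7]. These results do not apply when only the marginals are regular. Table I summarizes the comparison.

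| | [2] | [5], one relevant type | [1], as stated | This work |
|---|---|---|---|---|
| Regularity | joint | joint | marginal | marginal |
| Smoothness known | yes | yes | $\alpha$ | no |
| Exponent for $\alpha=1$ | $\frac{D+2}{D+3}$ | $3/4$ | $0.781$ | $3/4$ |
| Logarithmic factor | yes | yes | yes | no |
| Benchmark | jointly best | jointly best | marginally best | marginally best |

TABLE I. Comparison with related regret bounds.

Adaptation to unknown smoothness is impossible in several other bandit problems. Examples are continuum-armed bandits [9] and contextual bandits under a margin condition [10]. It is possible here because roughness affects our rate only if it is substantial on average over the contexts, and such roughness can be found by cheap random spot checks.

We use several known ideas. Comparing coarse and fine estimates is Lepski's method [11]. Examining a few random points closely and many points loosely follows Levin's work investment strategy (see [12]). We use the MOSS policy [13], and turn cumulative regret into a recommendation by drawing a random past pull [14]. Our lower bound combines a product of local problems, as in [8], with the costly informative actions of partial monitoring [15].

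## III. Problem Formulation

### A. Data, contexts and accuracies

In slot $t$, learner $i\in\{1,\dots,M\}$ receives an instance $(s_i(t),y_i(t),x_i(t))$. It consists of data, a hidden binary label and a context in $[0,1]^D$. Every instance has the same unknown law $J$, whose context marginal is $H$. Different slots are independent, but the instances within a slot may be dependent.

The joint and marginal accuracies of a classifier $f$ are

$$\pi_f(x)=\Pr(f(s)=y\mid x),\qquad \pi_f^d(u)=\Pr(f(s)=y\mid x^d=u).$$

*Definition 1:* **Similarity.** $J$ has $(\alpha,L)$-similarity if, for every classifier $f$ and type $d$,

$$|\pi_f^d(u)-\pi_f^d(u')|\le L|u-u'|^\alpha$$

for all $u,u'$ in a subset of $[0,1]$ that contains $x^d$ almost surely.

As in [1], contexts may be continuous or discrete. Nothing is assumed about $H$.

### B. Actions, costs and feedback

Learner $j$ owns a set $\mathcal F_j$ of between $1$ and $F$ classifiers, which the other learners do not know. The numbers $M,F,D$ and the clock are common knowledge.

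An action $k$ of learner $i$ is one of its own classifiers or another learner, so there are at most $K$ actions. We write $\mathcal F(k)=\{k\}$ in the first case and $\mathcal F(k)=\mathcal F_k$ in the second. Action $k$ has a known cost $c_k\in[0,1]$, which may depend on $i$. A called learner picks a classifier according to the agreed algorithm and returns its prediction. The label is then revealed.

Throughout, feedback is of bandit type, as in ACAP. One classifier is evaluated per instance, and the raw data is used for nothing else.

We call learner $i$ *self-reliant* if its action depends only on its own contexts so far, its earlier actions, the predictions and labels of its own earlier instances, and private randomness. This does not restrict how called learners choose their classifiers.

### C. The complete information benchmark

The score of action $k$ served by classifier $f\in\mathcal F(k)$ is

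$$S_{k,f}(x)=\max_d\pi_f^d(x^d)-c_k.$$

The benchmark of [1] uses a pair $(k^*(x),f^*(x))$ of largest score. We denote that score by $S^*(x)$.

### D. Two notions of regret

Suppose learner $i$ sees context $x_t$ and takes action $k_t$, which is served by $f_t$. Its joint and marginal regrets are

$$R_i^{\rm joint}(T)=\mathrm E\sum_{t\le T}\big[\pi_{f^*(x_t)}(x_t)-c_{k^*(x_t)}-\pi_{f_t}(x_t)+c_{k_t}\big],$$

$$R_i(T)=\mathrm E\sum_{t\le T}\big[S^*(x_t)-S_{k_t,f_t}(x_t)\big].$$

Each term of $R_i$ lies in $[0,2]$. It includes the loss incurred when a called learner picks a poor classifier.

*Proposition 1:* **Joint regret has no rate.** Let $M=1$ and $F=D=2$, with zero costs, and fix any algorithm.

(a) For every $T$ there is a $J$ with $R_1^{\rm joint}(T)\ge T/96$.

(b) For every positive sequence $\eta_T\to0$ there is a single $J$ with $\limsup_T R_1^{\rm joint}(T)/(T\eta_T)=\infty$.

In both parts $J$ has $(\alpha,1)$-similarity for all $\alpha\le1$. Moreover, the marginally best classifier is almost surely unique and is also the jointly best one.

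A rate for joint regret thus needs a further hypothesis. For example, if the joint loss of every pair $(k,f)$ at every context is at most $\lambda$ times its loss in score, then $R_i^{\rm joint}\le\lambda R_i$ and our upper bound transfers.

## IV. Adaptively Learning the Resolution and the Contexts

Our algorithm is called *Spot-checked Partitions And Routing* (SPAR). Under it every learner is self-reliant.

### A. The SPAR algorithm

Each learner first selects a resolution by spot checks. It then finds its best classifier in each region, using its own stream. Finally it learns where to send its data, treating each other learner as a single arm.

A *cell* of type $d$ and level $\ell$ is the set of contexts whose $d$th coordinate lies in one of the $2^\ell$ dyadic intervals partitioning $[0,1]$. Cells of different types are regarded as distinct. Let $b_\ell^d(x)$ be the cell of type $d$ and level $\ell$ that contains $x$. Put

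$$p_b=H(b),\qquad \pi_{f,b}=\Pr(f(s)=y\mid x\in b).$$

Cells with $p_b=0$ are almost surely never visited, and we omit them from all sums.

Each learner privately places its classifiers in $F$ *positions*, with repetitions if necessary. There are $MF\le K^2$ positions in all. We also write $f$ for a position.

Epoch $r=1,2,\dots$ consists of seven blocks of $n=2^r$ slots. For $0\le\ell\le r$ put

$$\epsilon_\ell=(KD2^\ell/n)^{1/3}.$$

A slot is a *learning slot* if the description below prescribes a call in it. Otherwise it is an *exploitation slot*. A learning call carries the whole context vector, and the called learner reads from the clock what it should do. An exploitation call carries only a pair $(d,x^d)$. Empty averages are set to $0$. Learner $i$ proceeds as follows.

**Block 1 (probes).** Record the contexts. The first $P=\lceil n^{2/3}\rceil$ of them are the probes $z_1,\dots,z_P$. A cell of level at most $r$ gets quota $\lceil P/h\rceil$ if $z_h$ is the first probe in it. It gets quota $0$ if it contains no probe.

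**Block 2 (resolution test).** The slots cycle through all triples $(f,d,\ell)$ of a position, a type and a level. A slot with context $x$ is *offered* to the pair $(f,b_\ell^d(x))$. Position $f$ is called if that pair has fewer samples than the quota of the cell.

Let $\hat\pi_{f,b}$ be the fraction of correct predictions among the pair's $N_{f,b}$ samples. Let $w_{f,b}=\sqrt{2\log n/N_{f,b}}$, which is infinite if $N_{f,b}=0$. Level $\ell$ is *rejected* if

$$|\hat\pi_{f,b}-\hat\pi_{f,b'}|>\epsilon_\ell+w_{f,b}+w_{f,b'}\tag{2}$$

for some $f$, some level-$\ell$ cell $b$ and some finer cell $b'\subset b$ of the same type. Let $\hat\ell_i$ be the smallest level that is not rejected. It exists because level $r$ cannot be rejected.

From now on the cells of learner $i$ are those of level $\hat\ell_i$. Set

$$\hat\epsilon=\epsilon_{\hat\ell_i},\quad B=D2^{\hat\ell_i},\quad Q=\lceil K/\hat\epsilon^2\rceil,\quad q=\lceil n\hat\epsilon/K^2\rceil,$$

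so that $KB=n\hat\epsilon^3$. A cell is *heavy* if it contains at least $nK^4/B$ contexts of Block 1, and *light* otherwise.

In Blocks 3–6 the slots cycle through the types. A slot of type $d$ is offered to the learner's type-$d$ cell containing the context. A cell uses only its first $Q$ offers in each block.

A *search* in a cell runs MOSS on these offers, restarted with horizons $1,2,4,\dots$, with rewards rescaled to $[0,1]$. It returns the arm of a uniformly random pull, or an arbitrary arm if there was no pull.

**Blocks 3 and 4 (local searches).** In each of these blocks, every cell runs a new search over $\mathcal F_i$, with reward $1$ for a correct prediction and $0$ otherwise. This gives two tables, $\varphi_i(d,u)$ and $\varphi_i'(d,u)$. Each returns the classifier found for the type-$d$ cell whose interval contains $u$.

**Block 5 (routing search).** Every light cell $b$ runs a search over the actions, with reward equal to correctness minus cost. Let $\hat k_b$ be the result. A learner $j$ called in a type-$d$ learning slot uses $\varphi_j(d,x^d)$.

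**Block 6 (validation).** Every light cell takes action $\hat k_b$ on its offers, and called learners respond as in Block 5. Let $\hat v_b$ be the fraction of correct predictions minus $c_{\hat k_b}$.

**Block 7 (sweep).** In the first $\min\{MFq,n\}$ slots, call the positions cyclically, whatever the contexts are. Let $\tilde\pi_{f,b}$ be the fraction of correct predictions of $f$ on the contexts that fall in $b$. For every heavy cell, let $\hat v_b$ be the maximum of $\tilde\pi_{f,b}-c_k$ over actions $k$ and positions $f$ serving $k$. Let $\hat k_b$ be a maximizing action.

**Exploitation.** Use the results of the previous epoch, and act arbitrarily in the first epoch. Among the $D$ cells containing $x$, choose the cell $b$ with the largest $\hat v_b$, and take action $\hat k_b$. If this is a learner $j$, send it $(d,x^d)$, where $d$ is the type of $b$. Learner $j$ uses $\varphi_j'(d,x^d)$.

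Different learners may select different resolutions. The second table $\varphi'$ makes this harmless, because its errors are independent of the routing decision once the resolutions are fixed.

### B. Analysis of the regret of SPAR

Fix $\alpha,L>0$ and a distribution with $(\alpha,L)$-similarity. The letter $C$ denotes universal constants. The symbols $O(\cdot)$ and $o(\cdot)$ and the phrase "for large $n$" may depend on $(\alpha,L,M,F,D)$. They are uniform in $J$, the classifiers and the costs.

Consider one epoch. Let $\ell^*$ be the smallest level with $L2^{-\alpha\ell}\le\epsilon_\ell$, and put $\epsilon=\epsilon_{\ell^*}$. For large $n$ this level exists and is positive, and

$$(L^{1/\alpha}KD/n)^\gamma\le\epsilon\le2^{1/3}(L^{1/\alpha}KD/n)^\gamma.\tag{3}$$

Define

$$W_\ell(x)=\max_{f,d}\big|\pi_{f,b_\ell^d(x)}-\pi_f^d(x^d)\big|,\qquad \xi(x)=\max_d\big(np_{b^d_{\ell^*}(x)}\big)^{-1/2}.$$

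Summing over the cells of level $\ell^*$ gives

$$\int\xi^2\,dH\le D2^{\ell^*}/n=\epsilon^3/K.\tag{4}$$

*Lemma 1:* **Accuracy of the selected resolution.** For large $n$ there is an event $\mathcal E$, determined by Blocks 1 and 2, with probability $1-O(1/n)$. On $\mathcal E$ the following hold for every learner $j$, with its own value of $B$.

(a) $\hat\ell_j\le\ell^*$.

(b) $\int(W_{\hat\ell_j}-2\epsilon)^+dH=o(\epsilon)$.

(c) Light cells have $p_b\le2K^4/B$, and heavy cells have $p_b\ge K^4/(2B)$.

In the next two lemmas we condition on an outcome of Blocks 1 and 2 that lies in $\mathcal E$.

*Lemma 2:* **Loss of a search.** Consider a search in a cell $b$, conditionally on all earlier blocks. For almost every $x\in b$, the expected gap between the mean rewards of the best arm and the returned arm is at most $C(\epsilon+\sqrt{KD}\,\xi(x))$.

For a local classifier $k$, put $\varphi_k=\varphi'_k=k$. In Blocks 5 and 6 the classifier serving a given action depends on the current context only through $x^d$. Hence the mean reward of action $k$ in a type-$d$ cell $b$ is

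$$\nu_{k,b}=\frac1{p_b}\int_b\pi^d_{\varphi_k(d,x^d)}(x^d)\,dH(x)-c_k.$$

Put $Z_b=|\hat v_b-\nu_{\hat k_b,b}|$ for light cells and $Z_b=\max_f|\tilde\pi_{f,b}-\pi_{f,b}|$ for heavy cells. Let $Z(x)$ be the largest $Z_b$ among the $D$ cells of learner $i$ that contain $x$.

*Lemma 3:* **Error of the cell values.** For large $n$, $\int\mathrm E Z(x)\,dH(x)\le4\epsilon$.

*Lemma 4:* **Regret of exploitation.** For large $n$, the exploitation rule built in the epoch has expected marginal regret at most $C\epsilon$ on an independent instance.

Adding the cost of the learning slots gives our main result.

*Theorem 1:* There is a universal constant $C$ with the following property. For all $\alpha,L>0$, every $J$ with $(\alpha,L)$-similarity, every learner $i$ and every $T$, the marginal regret of SPAR satisfies

$$R_i(T)\le C\,L^{\frac1{3\alpha+1}}\big((M+F-1)D\big)^{\frac\alpha{3\alpha+1}}\,T^{\frac{2\alpha+1}{3\alpha+1}}+C_0,$$

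where $C_0$ depends only on $(\alpha,L,M,F,D)$. SPAR uses none of $\alpha$, $L$ and $T$.

To compare with (1), write $f_1(\alpha)=1-\alpha/(1+p)$, where $p=(3\alpha+\sqrt{9\alpha^2+8\alpha})/2$. Since $p>3\alpha$, our exponent $1-\alpha/(1+3\alpha)$ is smaller for every $\alpha>0$. For Lipschitz marginals and fixed $L$ and $D$, the order $MF\,T^{0.781}\log T$ becomes $(M+F)^{1/4}T^{3/4}$.

The constant $C_0$ accounts for the early epochs and may be large, especially for small $\alpha$.

## V. Lower Bounds

A marginal accuracy is an average over all other coordinates. To estimate it, a learner may have to use a classifier at contexts where another coordinate already shows that classifier to be a poor choice. Each informative sample then has a constant cost, which leads to the following bounds.

*Theorem 2:* Let $0<\alpha\le1$, $L\ge1$, $D\ge2$, $K\ge2$ and $T\ge1$. In each case below, for every algorithm with bandit feedback, the stated inequality holds for some classifiers, zero costs and some $J$ with $(\alpha,L)$-similarity.

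(a) If learner $i$ is self-reliant, then $R_i(T)\ge\frac1{512}\min\{T,\Phi_K(T)\}$.

(b) If decisions may use all learners' contexts so far and all their earlier actions, predictions and labels, then $\max_iR_i(T)\ge\frac1{512}\min\{T,\Phi_F(T)\}$.

In this parameter range and for all large $T$, the minimax marginal regret of self-reliant learners is therefore within universal constant factors of $\Phi_K(T)$. The lower bound applies even to algorithms that know $\alpha$, $L$ and $T$. By (b), sharing observations can at best replace $M+F-1$ by $F$.

## VI. Conclusion

Under marginal similarity alone, one algorithm achieves marginal regret $C\Phi_K(T)+C_0$ without knowing the smoothness. In the range of Theorem 2, the leading term is optimal for self-reliant learners in all of $T$, $L$, $D$, $M$ and $F$. Joint regret has no rate under the same assumption for $\alpha\le1$. We leave open the exact dependence on $M$ when observations are shared, and the optimal regret over short horizons.

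## Appendix

### A. Proof of Lemma 1

By a union bound it suffices to treat one learner. Each triple in Block 2 has at least $n_1=\lfloor n/(MFD(r+1))\rfloor$ slots, and there are $O(n)$ pairs $(f,b)$.

Condition on Block 1 and on the set of slots offered to $(f,b)$. Then $N_{f,b}$ is fixed, and the samples are i.i.d. Bernoulli with mean $\pi_{f,b}$. By Hoeffding's inequality and the Chernoff bound, the following hold with probability $1-O(n^{-3})$:

- $|\hat\pi_{f,b}-\pi_{f,b}|\le w_{f,b}$ for all pairs;
- every pair with $n_1p_b\ge32\log n$ receives at least $n_1p_b/2$ offers.

We work on this event.

*(a)* Let $b'\subset b$ have the same type, with $b$ of level $\ell^*$. Both $\pi_{f,b}$ and $\pi_{f,b'}$ are averages of $\pi_f^d$ within one interval of length $2^{-\ell^*}$, so they differ by at most $\epsilon$. Hence (2) fails and $\ell^*$ is not rejected.

*(b)* Similarly $W_{\ell^*}\le\epsilon$ almost everywhere, so only levels $\ell<\ell^*$ need attention. Define

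$$V_\ell(x)=\max_{f,d}\big|\pi_{f,b^d_\ell(x)}-\pi_{f,b^d_{\ell^*}(x)}\big|,\qquad \zeta=\xi\sqrt{32(n/n_1)\log n},\qquad Y_\ell=V_\ell-\epsilon-2\zeta.$$

Put $a_h=\sqrt{2h\log n/P}$. We claim that

$$Y_\ell(z_h)>4a_h\text{ for some }h\le P\quad\Longrightarrow\quad\ell\text{ is rejected}.\tag{5}$$

Indeed, $V_\ell\le1$ then forces $\zeta(z_h)<1$. So every cell of level at most $\ell^*$ containing $z_h$ has $n_1p_b\ge32\log n$. Such a cell also has quota at least $P/h$. Its widths therefore satisfy

$$w_{f,b}\le\max\Big\{a_h,\sqrt{4\log n/(n_1p_b)}\Big\}\le a_h+\zeta(z_h)/2.$$

For the position and the two cells attaining $V_\ell(z_h)$, this gives

$$|\pi_{f,b}-\pi_{f,b'}|>\epsilon+2\zeta(z_h)+4a_h\ge\epsilon_\ell+2(w_{f,b}+w_{f,b'}).$$

Inequality (2) follows, which proves (5).

Let $u_0=10\log n/\sqrt P$. Call $\ell$ *rough* if $\int Y_\ell^+dH>2u_0$; this property is not random. Since $\int_0^\infty\min\{1,u_0^2/u^2\}\,du=2u_0$, a rough level has some $u>0$ with

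$$\rho:=H(Y_\ell>u)>u_0^2/u^2.$$

Necessarily $u<1$, so $\rho>u_0^2$. Take $h=\lceil2\log n/\rho\rceil$. Then $h\le3\log n/\rho\le P$, and

$$4a_h\le\frac{4\sqrt6\,\log n}{\sqrt{\rho P}}<\frac{u_0}{\sqrt\rho}<u.$$

One of the first $h$ probes has $Y_\ell>u$, except with probability $(1-\rho)^h\le n^{-2}$. By (5) and a union bound, all rough levels are rejected, except with additional probability $rn^{-2}$.

Finally, $W_\ell\le V_\ell+\epsilon\le2\epsilon+2\zeta+Y_\ell^+$. For a level that is not rough, (4) gives

$$\int(W_\ell-2\epsilon)^+dH=O(\epsilon^{3/2}\log n)+O(n^{-1/3}\log n).$$

This is $o(\epsilon)$ by (3), because $0<\gamma<1/3$.

*(c)* For a cell of level $\ell\le\ell^*$ put $\tau=K^4/(D2^\ell)$, so that $n\tau\ge\epsilon^{-3}$. Suppose $p_b>2\tau$ or $p_b<\tau/2$. By the Chernoff bound, its count in Block 1 falls on the wrong side of $n\tau$ with probability at most $e^{-n\tau/6}$. By (3), the sum of these probabilities over the $O(n)$ cells is $O(1/n)$. ∎

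### B. Proof of Lemma 2

We use the following result of [13]. With $\kappa$ arms, i.i.d. rewards in $[0,1]$ and horizon $N$, the expected sum of the gaps of the arms pulled by MOSS is at most $49\sqrt{\kappa N}$. (This is trivial if $\kappa=1$ or $N<\kappa$.) Summing over the restarts gives the bound $C\sqrt{\kappa N}$ after any fixed number $N$ of pulls.

The number $A_b$ of offers to $b$ in a block is binomial, with $n'\ge\lfloor n/D\rfloor$ trials and success probability $p_b$. Hence

$$\mathrm E\frac1{A_b+1}\le\frac1{(n'+1)p_b}\le\frac D{np_b}.\tag{6}$$

Given the set of offered slots, their instances are i.i.d. with law $J(\cdot\mid x\in b)$. The search thus faces a stochastic bandit with at most $K$ arms for $N=\min\{Q,A_b\}$ rounds. A uniformly random pull has expected gap at most $C\sqrt{K/(N+1)}$. This bound also covers $N=0$, since gaps are at most $2$.

By Jensen's inequality and (6), the expected gap is at most

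$$C\sqrt{K/Q+KD/(np_b)}.$$

Lemma 1(a) gives $K/Q\le\epsilon^2$, and also $(np_b)^{-1/2}\le\xi(x)$ for $x\in b$. ∎

### C. Proof of Lemma 3

For nonnegative variables $T_b$ and $m\ge1$, Jensen's inequality gives

$$\int\mathrm E\max_{b\ni x}T_b\,dH(x)\le\Big(\sum_bp_b\,\mathrm ET_b^m\Big)^{1/m}.\tag{7}$$

We apply this to three parts of $Z$. Here $A_b$ is the number of offers in Block 6.

*Light cells with $A_b\ge Q$.* Condition on the earlier blocks and the offered slots. Hoeffding's inequality gives $\Pr(Z_b>u)\le2e^{-2Qu^2}$. So the eighth moment of $Z_b$ is at most $3/Q^4\le3\epsilon^8/K^4$. By Lemma 1(c), the masses of the light cells sum to at most $2K^4$. With $m=8$, this part is at most $6^{1/8}\epsilon$.

*Light cells with $A_b<Q$.* The conditional second moment of $Z_b$ is at most $1/(A_b+1)$. By (6), with $m=2$, this part is at most $\sqrt{DB/n}\le\sqrt D\,\epsilon^{3/2}=o(\epsilon)$.

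*Heavy cells.* For large $n$ we have $MFq\le n\epsilon+K^2\le n$, so the sweep is completed. The number $N$ of samples of position $f$ in cell $b$ is then binomial with parameters $q$ and $p_b$. The error $e_{f,b}=\tilde\pi_{f,b}-\pi_{f,b}$ has absolute value at most $1$. For $0<u\le1$,

$$\Pr(|e_{f,b}|>u)\le2\,\mathrm Ee^{-2Nu^2}=2\big(1-p_b(1-e^{-2u^2})\big)^q\le2e^{-qp_bu^2/2}.$$

Thus $\mathrm Ee_{f,b}^4\le16/(qp_b)^2$. Summing over at most $K^2$ positions and using Lemma 1(c),

$$\sum_{b\text{ heavy}}p_b\,\mathrm EZ_b^4\le\frac{16K^2}{q^2}\cdot B\cdot\frac{2B}{K^4}=32\Big(\frac B{Kq}\Big)^2\le32\hat\epsilon^4.$$

With $m=4$, this part is at most $32^{1/4}\epsilon$.

Since $6^{1/8}+32^{1/4}<4$, the lemma follows. ∎

### D. Proof of Lemma 4

The complement of $\mathcal E$ contributes $O(1/n)=o(\epsilon)$. Condition on an outcome of Blocks 1 and 2 in $\mathcal E$. Let $b_d(x)$ be the type-$d$ cell of learner $i$ that contains $x$. Define

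$$U=\sqrt{KD}\,\xi+\sum_j(W_{\hat\ell_j}-2\epsilon)^+,\qquad \Delta(x)=\epsilon+U(x)+\sum_d\frac1{p_{b_d(x)}}\int_{b_d(x)}U\,dH.$$

By (4) and Lemma 1(b), for large $n$,

$$\int\Delta\,dH=\epsilon+(D+1)\int U\,dH\le2\epsilon.\tag{8}$$

Put

$$g_k^d(u)=\max_{f\in\mathcal F(k)}\pi_f^d(u)-c_k,\qquad v_{k,b}=\max_{f\in\mathcal F(k)}\pi_{f,b}-c_k.$$

Then $S^*(x)=\max_{k,d}g_k^d(x^d)$. All statements below hold for almost every $x$. By the definition of $W_{\hat\ell_i}$,

$$|g_k^d(x^d)-v_{k,b_d(x)}|\le2\epsilon+U(x).\tag{9}$$

For a learner $k$, apply Lemma 2 in its own cell. Passing from cell means to values at $x^d$ costs at most $2W_{\hat\ell_k}(x)$. Hence, for every fixed $k$ and $d$,

$$\mathrm E\,\pi^d_{\varphi_k(d,x^d)}(x^d)-c_k\ge g_k^d(x^d)-C(\epsilon+U(x)).\tag{10}$$

The same holds for $\varphi'_k$. For a local classifier, (10) is trivial.

Let $b=b_d(x)$. Averaging (9) and (10) over $b$ gives

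$$\nu_{k,b}\le v_{k,b}+2\Delta(x),\qquad \mathrm E\nu_{k,b}\ge v_{k,b}-C\Delta(x).\tag{11}$$

The first inequality holds for every table, because a table returns a classifier in $\mathcal F(k)$. We claim that

$$\hat v_b\le v_{\hat k_b,b}+2\Delta(x)+Z(x),\qquad \mathrm E\hat v_b\ge\max_kv_{k,b}-C\Delta(x)-\mathrm EZ(x).\tag{12}$$

For a heavy cell, both inequalities follow from the definition of $Z_b$. For a light cell, the first follows from (11). The second follows from (11) and Lemma 2 for Block 5, which gives

$$\mathrm E\nu_{\hat k_b,b}\ge\mathrm E\max_k\nu_{k,b}-C\Delta(x)\ge\max_k\mathrm E\nu_{k,b}-C\Delta(x).$$

Let $\hat d$ and $\hat k$ be the type and action selected at $x$. By (9) and (12),

$$\begin{aligned}\mathrm E\,g_{\hat k}^{\hat d}(x^{\hat d})&\ge\mathrm E\max_d\hat v_{b_d(x)}-C\Delta(x)-\mathrm EZ(x)\\&\ge\max_d\mathrm E\hat v_{b_d(x)}-C\Delta(x)-\mathrm EZ(x)\\&\ge S^*(x)-C\Delta(x)-2\,\mathrm EZ(x).\end{aligned}$$

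Under our conditioning, the tables $\varphi'$ depend only on the instances and randomness of Block 4. The pair $(\hat k,\hat d)$ depends only on those of Blocks 3, 5, 6 and 7. They are therefore independent, and (10) for $\varphi'$ may be applied conditionally on $(\hat k,\hat d)$.

The score of the classifier used is at least its type-$\hat d$ marginal accuracy minus the cost. So the expected marginal regret at $x$ is at most $C\Delta(x)+2\,\mathrm EZ(x)$. Integrate, and use (8) and Lemma 3. ∎

### E. Proof of Theorem 1

We first count the learning slots of an epoch. Block 2 has at most

$$MFD(r+1)\sum_{h\le P}\lceil P/h\rceil=O(n^{2/3}\log^2n)=o(n\epsilon).$$

On $\mathcal E$ and for large $n$, each of Blocks 3–6 has at most $BQ\le2n\hat\epsilon\le2n\epsilon$ learning slots. Block 7 has at most $n\epsilon+K^2$. The complement of $\mathcal E$ adds $O(1)$ in expectation. So the learning slots cost at most $Cn\epsilon$.

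Marginal regret is nonnegative. Hence the regret in exploitation slots is at most the regret of applying the previous epoch's rule in all $7n$ slots. Those instances are independent of that rule. By Lemma 4 and (3), this regret is also at most $Cn\epsilon$.

Thus there is $n_0=n_0(\alpha,L,M,F,D)\ge4$ such that every epoch with $n\ge n_0$ costs at most $C\Phi_K(n)$. Such an epoch starts by time $T$ only if $n\le T$. Since $1-\gamma>2/3$, the geometric sum of these costs is at most $C\Phi_K(T)$. The earlier epochs cost at most $C_0=28n_0$ in total. ∎

### F. Proof of Theorem 2

Consider $N$ independent streams served with pooled observations. Suppose each instance can be given to any one of $\kappa\ge2$ classifiers at no cost. Put $\varepsilon=(L^{1/\alpha}\kappa D/(NT))^\gamma$. We show that, for some $J$, the total marginal regret is at least

$$NT\min\{1,\varepsilon\}/512.\tag{13}$$

Part (a) is the case $N=1$, $\kappa=K$, in which learner $i$ has $F$ classifiers and every other learner has one. Part (b) is the case $N=M$, $\kappa=MF$.

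*Construction.* Let

$$\delta=\min\{1,\varepsilon\}/32,\qquad m=\Big\lfloor\tfrac12\big(L/(2\delta)\big)^{1/\alpha}\Big\rfloor.$$

Since $L/(2\delta)\ge16$, we have $m\ge\frac14(L/\varepsilon)^{1/\alpha}$.

A *site* is a vector $z\in[0,1]^{D-1}$ with exactly one nonzero coordinate, whose value is $\frac12+\frac l{2m}$ for some $1\le l\le m$. There are $B=(D-1)m$ sites. The context is the origin with probability $1/2$. It equals each of $(z,0)$ and $(z,1)$ with probability $1/(4B)$.

Number the classifiers $0,\dots,\kappa-1$, and give each site a parameter $\theta_z\in\{0,\dots,\kappa-1\}$. The joint accuracies are as follows.

| | origin | $(z,0)$ | $(z,1)$ |
|---|---|---|---|
| classifier $0$ | $1/4$ | $1/4+\delta$ | $3/4+\delta$ |
| classifier $a\ge1$ | $1/4$ | $1/2$ | $1/2+4\delta\,\mathrm I(\theta_z=a)$ |

To realize them, draw conditionally independent correctness bits with these means, and an independent uniform label. Let the data be the resulting vector of predictions, and let each classifier read its own coordinate.

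*Similarity.* The marginal accuracies are the following.

- At the nonzero coordinate of site $z$, they are $\frac12+\delta$ for classifier $0$ and $\frac12+2\delta\,\mathrm I(\theta_z=a)$ for classifier $a\ge1$.
- At $x^d=0$, for any $d$, they lie in $[\frac14,\frac38+\delta]$, since the origin has conditional probability at least $1/2$.
- At $x^D=1$, they are $\frac34+\delta$ for classifier $0$ and lie in $[\frac12,\frac12+4\delta]$ for the others.

Between two site values of one type, a marginal changes by at most $2\delta\le L(2m)^{-\alpha}$. Between a site value and $0$, it changes by at most $1/2\le L2^{-\alpha}$. For type $D$, it changes by at most $1\le L$. So $J$ has $(\alpha,L)$-similarity.

*Scores.* At $(z,0)$, classifier $\theta_z$ is best by at least $\delta$. At $(z,1)$, classifier $0$ is best by at least $\frac14-3\delta\ge\frac18$.

*Regret at one site.* Draw the $\theta_z$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,\kappa-1\}$. Fix a site $z$ and the parameters of all other sites. Let $\mathrm P_a$ be the law of all observations when $\theta_z=a$, and let $\bar{\mathrm P}$ be the average of $\mathrm P_a$ over $a\ge1$. Let $n_a$ count the uses of classifier $a$ at $(z,1)$, and put $G=\sum_{a\ge1}\mathrm E_0n_a$.

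If $G\ge(\kappa-1)/(128\delta^2)$, the regret at $(z,1)$, averaged over $\theta_z$, is at least $G/16\ge(\kappa-1)/(2048\delta^2)$.

Otherwise, the chain rule gives

$$\mathrm{KL}(\mathrm P_0\|\mathrm P_a)=-\tfrac12\log(1-64\delta^2)\,\mathrm E_0n_a\le64\delta^2\,\mathrm E_0n_a.$$

By convexity, $\mathrm{KL}(\mathrm P_0\|\bar{\mathrm P})\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Each of the $NT$ instances has context $(z,0)$ with probability $1/(4B)$, independently of $\theta$, the past and the other current contexts. Given this context, the decision whether to use classifier $0$ is a test between $\mathrm P_0$ and $\bar{\mathrm P}$. Its average error probability is at least $1/4$, and each error costs at least $\delta$. So the average regret at $(z,0)$ is at least $NT\delta/(16B)$.

*Summation.* Average over the other parameters and sum over the sites. The average total regret is at least

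$$\min\Big\{\frac{B(\kappa-1)}{2048\delta^2},\ \frac{NT\delta}{16}\Big\}.$$

Now

$$B(\kappa-1)\ge\frac{\kappa Dm}4\ge\frac{\kappa D(L/\varepsilon)^{1/\alpha}}{16}=\frac{NT\varepsilon^3}{16}\ge2048\,NT\delta^3.$$

The minimum therefore equals $NT\delta/16$, and some $\theta$ satisfies (13). ∎

### G. Proof of Proposition 1

Let $x^1$ be uniform on $[0,1]$. Let $x^2$ be independent of it and uniform on $\{0,\frac12,1\}$. For each $l\ge1$, divide $I_l=(2^{-l},2^{1-l}]$ into $T_l$ equal intervals, where $T_l$ is chosen below. On each such interval $(a,a+h]$ put

$$\psi(u)=\pm\frac h{2\pi}\sin\frac{2\pi(u-a)}h,$$

with independent uniform signs, and set $\psi(0)=0$. Then $\psi$ is $1$-Lipschitz and $|\psi|<1/8$. Both $\psi$ and $\sigma=\operatorname{sgn}\psi$ integrate to zero. Realize the following accuracies as in Appendix F.

| | $x^2=0$ | $x^2=1/2$ | $x^2=1$ |
|---|---|---|---|
| classifier 1 | $\frac14+\frac{\sigma(x^1)}8$ | $\frac34-\frac{\sigma(x^1)}8+\psi(x^1)$ | $\frac12$ |
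| classifier 2 | $\frac14$ | $\frac12$ | $\frac34$ |

The type-1 marginals are $\frac12+\psi/3$ and $\frac12$. The type-2 marginals are $(\frac14,\frac34,\frac12)$ and $(\frac14,\frac12,\frac34)$. All are $1$-Lipschitz, so $J$ has $(\alpha,1)$-similarity for every $\alpha\le1$.

The marginally best classifier is 1 at $x^2=\frac12$ and 2 at $x^2=1$. At $x^2=0$ it is 1 if $\sigma=1$ and 2 if $\sigma=-1$. In each case it is also jointly best, so the joint regret is nonnegative at almost every context.

Let $r_l$ be the expected joint regret, given the signs, incurred up to time $T_l$ at contexts in $I_l\times\{0\}$. Then $0\le r_l\le T_l2^{-l}/24$.

A slot $t\le T_l$ has such a context with probability $2^{-l}/3$. Given this, its small interval has not been visited before with probability at least $1-2^{-l}\ge1/2$. The sign of an unvisited interval is independent of the history. The algorithm then errs with probability $1/2$, at a cost of $1/8$. Averaging over the signs,

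$$\mathrm E\,r_l\ge T_l2^{-l}/96.$$

For (a), take $T_l=T$ for all $l$ and sum over $l$.

For (b), choose increasing $T_l$ with $\eta_{T_l}\le4^{-l}$. Apply the reverse Fatou lemma to the bounded variables $2^lr_l/T_l$. It yields one choice of signs for which $r_l\ge T_l2^{-l}/100$ infinitely often. Along these $l$,

$$\frac{R_1^{\rm joint}(T_l)}{T_l\,\eta_{T_l}}\ge\frac{2^l}{100}\to\infty.\qquad∎$$
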